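\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spn}{span}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathbb F}
\newcommand{\Id}{\mathbb I}
\newcommand{\ii}{\mathrm i}

\title{Disentangled representations of quantum states\\ from $2(d+1)$ measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A minimal action-induced representation (minAIR) isolates the degrees of freedom that different experiments have in common. For a quantum system these overlaps cannot be prescribed freely, because a projective measurement only accesses commuting observables. Here, we ask how many measurements are needed to force each of the $d^2-1$ parameters of a $d$-level system into its own latent neuron. We prove that for every $d\ge3$ the minimum number of projective measurements is exactly $2(d+1)$, twice the number needed for tomography. With at most $r$ outcomes per measurement, $3\le r\le d$, it is exactly $\lceil 2(d^2-1)/(r-1)\rceil$, and generalized measurements with $r$ outcomes do no better. The lower bound holds for arbitrary continuous encoders. The matching measurements are explicit. We further show that the minimum is $d+2$ in real Hilbert space, and that $2^{q+1}+5q$ stabilizer measurements single out the Bloch representation of $q$ qubits.
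\end{abstract}

A neural network that predicts the results of experiments must store the relevant parameters of the system, but it need not store them in separate neurons. Several recent approaches obtain this separation, called disentanglement, from the fact that each task depends on only some of the parameters. Identifiability theorems of this kind are known for sparse multi-task prediction \citep{lachapelle,park} and for partially overlapping views \citep{yao}. For physical experiments, \citet{air} introduced minimal action-induced representations (minAIRs). They proved that two minAIRs with convex latent spaces agree, up to a bijection, on the neurons shared by any set of experiments. Throughout, the word disentanglement refers to latent neurons and not to quantum correlations.

These theorems take the experiments as given. An experimenter has to choose them, and quantum mechanics restricts the choice. In their two-qubit example, \citet{air} use fifteen binary measurements, one for each parameter of the state. In dimension $d$ this strategy takes $d^2-1$ experiments. Tomography needs only $d+1$ orthonormal bases \citep{ivanovic,wootters}, but such bases share no observable, and for $d\ge3$ they isolate no neuron. How many measurements does it take to isolate all of them?

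Two lines of work come close to this question. The first minimizes the number of projective measurements whose observables span a given space \citep{huang}. That problem concerns sums of spaces of observables, whereas disentanglement also concerns their intersections. The second studies \emph{completely separating systems}, which are families of sets in which every point is the intersection of the sets containing it \citep{spencer,cai}. There the sets can be chosen at will. Here the points must form a basis of operators, and each set must consist of commuting ones.

In this work, we determine the minimum exactly. It is $2(d+1)$ in every dimension $d\ge3$. More generally, for each number of outcomes $3\le r\le d$, projective measurements attain the counting bound for completely separating systems. At a fixed number of outcomes, commutativity therefore costs nothing.

Section~\ref{sec:theory} characterizes the measurements that admit a minAIR and those that make it unique, and states the main theorem. Section~\ref{sec:arcs} gives the optimal construction. Section~\ref{sec:restricted} treats real and stabilizer measurements. Proofs are in the appendices.

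\section{Theory of disentangling measurements}\label{sec:theory}

Let $X$ be the set of full-rank density matrices on $\mathbb C^d$. It is open and convex in an affine space of dimension $n=d^2-1$. An experiment $A$ is a measurement, that is, a finite list of positive operators $M_{A,j}$ summing to $\Id$. It is \emph{projective} if these are orthogonal projectors, and it then has at most $d$ nonzero outcomes. Its result is $y_A(\rho)=(\tr M_{A,j}\rho)_j$, which ranges over $Y_A=y_A(X)$. A finite family of experiments is \emph{informationally complete} if its results determine $\rho$.

\begin{definition}[\citealp{air}]\label{def:minair}
A \emph{minAIR} consists of an open set $Z\subseteq\R^{d_Z}$, a continuous surjection $\psi:X\to Z$, index sets $I_A$ with union $\{1,\dots,d_Z\}$, and homeomorphisms $\phi_A:\psi_{I_A}(X)\to Y_A$ such that
\[
\phi_A\circ\psi_{I_A}=y_A\quad\text{for every experiment }A.
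\]
Here $\psi_I=(\psi_i)_{i\in I}$, and the components $\psi_i$ are called \emph{neurons}.
\end{definition}

The definition is unchanged if the state and the results are recorded through unknown homeomorphisms, such as uncalibrated detector responses. In particular, it gives no special role to the individual entries of $y_A$. Supplying a coarse-graining of a measurement as a separate dataset counts as a further experiment.

\begin{definition}\label{def:full}
An informationally complete family is \emph{fully disentangling} if it has a minAIR, and the encoders of any two of its minAIRs differ only by a permutation of the neurons and a homeomorphism applied to each neuron.
\end{definition}

Since $\tr\rho=1$, we consider observables modulo multiples of $\Id$. They form an $n$-dimensional real space $\mathcal V$. Let $V_A\subseteq\mathcal V$ be the span of the $M_{A,j}$.

\begin{definition}\label{def:adapted}
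A basis $E_1,\dots,E_n$ of $\mathcal V$ is \emph{adapted} to a family of experiments if each $V_A$ equals $\spn\{E_i:i\in I_A\}$ for some set $I_A$. It is \emph{separating} if, in addition, every $i$ lies in some $I_A$ and
\[
\bigcap_{A:\,i\in I_A}I_A=\{i\}.
\]
\end{definition}

\paragraph{From continuous encoders to operator bases}
An adapted basis gives a minAIR with neurons $\tr E_i\rho$. A nonlinear encoder might conceivably succeed where no such basis exists. Our first result rules this out.

\begin{theorem}\label{thm:structure}
Consider an informationally complete family of measurements.
\begin{enumerate}
\item It has a minAIR if and only if it has an adapted basis.
\item It is fully disentangling if and only if it has a separating basis $(E_i)$. In that case every minAIR satisfies, after a permutation,
\[
\psi_i(\rho)=f_i(\tr E_i\rho),\qquad i=1,\dots,n,
\]
with continuous, strictly monotone functions $f_i$.
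\item If the family is fully disentangling and projective, the $E_i$ can be taken to be projectors.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:structure}. It assumes neither differentiability of the encoder nor convexity of the latent space. By the last statement, each neuron encodes the probability of one yes/no question.

\begin{example}\label{ex:generic}
Let $d\ge3$. For $d+1$ informationally complete bases, $\mathcal V$ is the direct sum of the spaces $V_A$, each of dimension $d-1$. A minAIR exists, but the neurons of each basis can be mixed arbitrarily. Adding random bases does not help. If no vector of one basis is orthogonal to a vector of another, only multiples of $\Id$ are diagonal in both. For generic bases the sets $I_A$ would thus be disjoint, so more than $d+1$ of them have no minAIR at all.
\end{example}

\begin{example}\label{ex:ten}
For two qubits write $ab$ for $\sigma_a\otimes\sigma_b$, with $\sigma_0=\Id$. Jointly measure each of the six triples $\{a0,0b,ab\}$ with distinct $a,b\in\{x,y,z\}$, and each of
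\[
\{xx,yy,zz\},\qquad\{xx,yz,zy\},\qquad\{yy,xz,zx\},\qquad\{zz,xy,yx\}.
\]
Every nontrivial Pauli operator occurs in two triples and is their only common member. Hence ten experiments force the Bloch representation.
\end{example}

\paragraph{The number of experiments}
Our main theorem shows that ten is optimal, and gives the optimum in every dimension $d\ge3$.

\begin{theorem}\label{thm:main}
Let $3\le r\le d$. Every fully disentangling family of measurements on $\mathbb C^d$ with at most $r$ outcomes each has at least
\[
\left\lceil\frac{2(d^2-1)}{r-1}\right\rceil
\]
members, and some family of projective measurements with at most $r$ outcomes each attains this bound. In particular, the smallest fully disentangling family of projective measurements has exactly $2(d+1)$ members.
\end{theorem}

The proof is in Appendix~\ref{app:main}. Given Theorem~\ref{thm:structure}, the lower bound is the known count for completely separating systems with sets of bounded size \citep{cai}. The main task is to attain it with commuting operators.

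The restriction on the outcomes matters. For any basis $(E_i)$, any nonempty index set $I$ and small $\epsilon$, the operators $(\Id+\epsilon E_i)/(2|I|)$, $i\in I$, and one further operator form a generalized measurement with index set $I$. So every set system can be realized. By Theorem~\ref{thm:structure} and the theorem of \citet{spencer}, the minimum for unrestricted measurements is the least $m$ with $\binom m{\lfloor m/2\rfloor}\ge n$, which is asymptotic to $2\log_2d$.

\section{Arc measurements: an optimal design for minAIR}\label{sec:arcs}

Example~\ref{ex:generic} shows that the measurements must be in special position. We obtain the required commutation relations from the fact that projectors onto nested subspaces commute.

\paragraph{A ring of vectors.}
Put $N=d+1$, $\eta=\pi/(2N)$, $\theta_t=\eta+2\pi t/N$ and
\begin{equation}\label{eq:lambda}
\lambda_t=2\cos\eta-2\cos\theta_t=4\sin(\pi t/N)\sin(\pi t/N+\eta).
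\end{equation}
Then $\lambda_0=0$ and $\lambda_1,\dots,\lambda_d>0$. With $e_1,\dots,e_d$ the standard basis, define
\begin{equation}\label{eq:h}
h_j=\frac1{\sqrt N}\sum_{t=1}^d\sqrt{\lambda_t}\,e^{\ii j\theta_t}e_t,\qquad j\in\mathbb Z.
\end{equation}
Since $h_{j+N}=\ii h_j$, these vectors give $N$ lines arranged on a ring. Let $P_{[a,b]}$ be the projector onto $\spn\{h_a,\dots,h_b\}$. An \emph{arc} is a cyclic interval $[a,b]\subset\mathbb Z_N$ with between $1$ and $d-1$ elements. There are $N(d-1)=n$ arcs.

\begin{lemma}\label{lem:basis}
If $H$ is traceless and Hermitian and $|\tr HP_J|\le\delta$ for every arc $J$, then its operator norm satisfies $\|H\|\le3N^5\delta$. In particular, the $n$ projectors $P_J$ form a basis of $\mathcal V$.
\end{lemma}

Applied to $H=\rho-\rho'$, the lemma also says that the arc probabilities determine the state with at most polynomial amplification of errors. We have not optimized the exponent.

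\paragraph{The measurements.}
A \emph{chain} of arcs $J_1\subsetneq\dots\subsetneq J_k$ defines the projective measurement
\begin{equation}\label{eq:chain}
P_{J_1},\quad P_{J_2}-P_{J_1},\quad\dots,\quad P_{J_k}-P_{J_{k-1}},\quad\Id-P_{J_k}.
\end{equation}
Its space $V_A$ is spanned by the $P_{J_i}$, so the arc basis is adapted to any family of chains. Take the $N$ chains of arcs with a given start and the $N$ chains of arcs with a given end. Physically, one applies Gram--Schmidt orthogonalization to the ring, from each starting point and in each direction. An arc is determined by its start and its end, so the arc basis is separating. This gives the $2(d+1)$ bases of Theorem~\ref{thm:main}. For fewer outcomes, we cut and rejoin these chains (Appendix~\ref{app:chains}).

\paragraph{Why do the arcs form a basis?}
Any $d$ consecutive vectors have a real tridiagonal Gram matrix. As a result, the arcs inside $[a,b]$ reveal the real part of $\langle h_a,Hh_b\rangle$. Two nonadjacent sites are also joined by the opposite side of the ring. That route picks up the phase $\ii$ and reveals the imaginary part. The one linear relation among the $N$ vectors supplies the entries for adjacent sites. Appendix~\ref{app:basis} makes this precise using a three-term recurrence. Such recurrences were used to design bases for pure-state tomography by \citet{carmeli}.

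\section{Restricted experiments}\label{sec:restricted}

\subsection{Real experiments}

Suppose that states and measurements are real matrices. Then $n=(d+2)(d-1)/2$, and Theorem~\ref{thm:structure} holds with the same proof.

\begin{theorem}\label{thm:real}
For $d\ge3$, the smallest fully disentangling family of projective measurements on $\R^d$ has exactly $d+2$ members.
\end{theorem}

In the construction (Appendix~\ref{app:restricted}), the experiments are the vertices of a $(d+2)$-gon and the neurons are its diagonals. The geometry is that of the Napier cycles of \citet{imhof}. For $d=3$ it is a cycle of five vectors with orthogonal neighbors, as in the contextuality test of \citet{kcbs}.

\subsection{Stabilizer experiments}

For $q$ qubits one may want the neurons to be the Pauli expectation values, as in Example~\ref{ex:ten}. A \emph{stabilizer measurement} is a joint measurement of a set of commuting Pauli operators. Restricting to these costs at most a logarithmic number of extra experiments.

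\begin{theorem}\label{thm:pauli}
For $q\ge2$, there is a fully disentangling family of at most $2^{q+1}+5q$ stabilizer measurements on $q$ qubits. In each of its minAIRs, every neuron is a strictly monotone function of one Pauli expectation value. No family of fewer than $2^{q+1}+2$ projective measurements is fully disentangling.
\end{theorem}

The first $2^{q+1}$ experiments come from mutually unbiased bases of $q+1$ qubits, with the extra qubit prepared in a fixed stabilizer state. The proof (Appendix~\ref{app:restricted}) adapts to symplectic spreads the projection that \citet{dk} apply to orthogonal spreads.

\section*{Conclusion}

We have shown that isolating every parameter of a quantum state in dimension $d\ge3$ takes exactly twice as many projective measurements as determining the state. The reason for the factor two is that a parameter measured together with others must be measured a second time to be told apart from them. The arc basis shows that quantum mechanics imposes no further cost.

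Our results concern exact minAIRs. They do not assert that a particular training procedure finds one. Two design questions remain open: whether stabilizer measurements attain $2^{q+1}+2$ for any $q\ge3$, and how well conditioned an optimal family can be.

\appendix

\section{Proof of Theorem~\ref{thm:structure}}\label{app:structure}

We use Brouwer's invariance of domain: a continuous injection from a nonempty open subset of $\R^p$ into $\R^{p'}$ exists only if $p\le p'$, and it is an open map if $p=p'$. For a subspace $V\subseteq\mathcal V$, let $V^\perp$ be its annihilator among the traceless Hermitian matrices. In Steps 1--3, fix a minAIR.

\paragraph{Step 1: the encoder is a homeomorphism.}
Informational completeness makes $\psi$ injective, so $n\le d_Z$. The open set $Z$ is a countable union of images of compact subsets of $X$. By Baire's theorem one of these images has an interior point. The inverse of $\psi$ is continuous on that image, so $d_Z\le n$. Hence $d_Z=n$, and $\psi$ is open.

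\paragraph{Step 2: matching subspaces with index sets.}
Call a pair $(V,I)$ \emph{matched} if every $\rho\in X$ has a neighborhood in which
\begin{equation}\label{eq:match}
\sigma-\tau\in V^\perp\iff\psi_I(\sigma)=\psi_I(\tau).
\end{equation}
The pair $(0,\emptyset)$ is matched. So is each $(V_A,I_A)$, since $\phi_A$ is injective. Matched pairs have three properties.

(a) \emph{$I$ determines $V$.} Indeed, \eqref{eq:match} determines all sufficiently small elements of $V^\perp$.

(b) \emph{$\dim V=|I|$.} The map $\psi_I$ is injective on a small piece of an affine complement to $V^\perp$ through $\rho$, so $\dim V\le|I|$. The map $z\mapsto\psi^{-1}(z)-\rho \pmod{V^\perp}$ is injective on a small piece of $\psi(\rho)+\R^I$, so $|I|\le\dim V$.

(c) \emph{If $(V,I)$ and $(V',I')$ are matched, so are $(V+V',I\cup I')$ and $(V\cap V',I\cap I')$.} The first claim is immediate. The second is a local version of the overlap argument of \citet{air}. Take $\sigma,\tau$ sufficiently close to $\rho$.

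Suppose that $\sigma-\tau\in(V\cap V')^\perp=V^\perp+V'^\perp$. A fixed linear splitting of this sum gives a state $\omega$ close to $\rho$ with
\begin{equation}\label{eq:omega}
\sigma-\omega\in V^\perp,\qquad\omega-\tau\in V'^\perp.
\end{equation}
Then $\psi_{I\cap I'}$ takes the same value at $\sigma$, $\omega$ and $\tau$.

Conversely, suppose that $\psi_{I\cap I'}(\sigma)=\psi_{I\cap I'}(\tau)$. Let $z$ agree with $\psi(\sigma)$ on $I$ and with $\psi(\tau)$ elsewhere. It then agrees with $\psi(\tau)$ on $I'$. By Step 1, $\omega=\psi^{-1}(z)$ exists and is close to $\rho$. It satisfies \eqref{eq:omega}, so $\sigma-\tau\in(V\cap V')^\perp$.

\paragraph{Step 3: an adapted basis.}
Let $\mathcal L$ be the family of sets generated by $\emptyset$ and the $I_A$ under unions and intersections. By Step 2, each $I\in\mathcal L$ is matched with a unique space $V(I)$, of dimension $|I|$, and unions correspond to sums. We now use the standard construction of a basis for a distributive lattice of subspaces \citep[see][Ch.~1]{pp}.

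Put $D_i=\bigcap_{A:\,i\in I_A}I_A$. Every $I\in\mathcal L$ is the union of the $D_i$ with $i\in I$. Let $D_i^-$ be the union of those $D_j$ that are strictly contained in $D_i$. Then
\[
D_i\setminus D_i^-=\{j:D_j=D_i\},
\]
and these classes partition the indices. For each class, choose vectors $E_j$, indexed by its members, that form a basis of a complement of $V(D_i^-)$ in $V(D_i)$. Their number is correct by (b). Induction on $|D_i|$ gives $V(D_i)=\spn\{E_j:j\in D_i\}$. Taking unions gives the same formula for every $I\in\mathcal L$, including each $I_A$. The full index set is matched with $\sum_AV_A=\mathcal V$, so the $n$ vectors $E_j$ form a basis.

Conversely, given an adapted basis, choose Hermitian representatives and put $\psi_i(\rho)=\tr E_i\rho$. The image of $\psi$ is open. The affine maps $\psi_{I_A}$ and $y_A$ have the same fibers, so they differ by an affine bijection $\phi_A$ of their images. This proves statement 1.

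\paragraph{Step 4: uniqueness.}
Let $(E_i)$ be a separating basis and consider any minAIR. Each line $\R E_i$ is an intersection of spaces $V_A$. By (b) and (c) it is matched with a single neuron, and by (a) different lines are matched with different neurons. Renumber so that $(\R E_i,\{i\})$ is matched.

Then $\psi_i$ is locally constant on each slice $\{\rho\in X:\tr E_i\rho=t\}$. The slices are convex, so $\psi_i=f_i(\tr E_i\rho)$ for a function $f_i$ on an interval. Restricting to short segments transverse to the slices shows that $f_i$ is continuous and, by \eqref{eq:match}, locally injective. It is therefore strictly monotone. Hence the family is fully disentangling.

Conversely, a fully disentangling family has an adapted basis by statement 1. If this basis is not separating, there are $i\ne j$ such that every $I_A$ containing $i$ also contains $j$. Replacing $E_i$ by $E_i+E_j$ gives another adapted basis. The neuron $\tr(E_i+E_j)\rho$ of the resulting minAIR is not a function of any single $\tr E_l\rho$, a contradiction. This proves statement 2.

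Finally, the real span of the projectors of a projective measurement is closed under squaring. For a separating basis, $\R\Id+\R E_i$ is an intersection of such spans. Thus $E_i$ satisfies a quadratic equation and has exactly two eigenvalues. Rescaling it and adding a multiple of $\Id$ makes it a projector. This proves statement 3. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Put $k=r-1$, so that $2\le k\le d-1$.

\subsection{The lower bound}\label{app:lower}

A fully disentangling family of $m$ measurements has a separating basis, and $|I_A|=\dim V_A\le k$. Each index either forms a set $I_A$ by itself or lies in at least two of the sets. Therefore
\[
m\ \ge\ \sum_{i=1}^n\ \sum_{A:\,i\in I_A}\frac1{|I_A|}\ \ge\ n\min\{1,2/k\}=\frac{2n}k.
\]

\subsection{Proof of Lemma~\ref{lem:basis}}\label{app:basis}

Inner products are linear in the second argument. We have $\sum_{t=0}^{N-1}e^{\ii m\theta_t}=0$ for $0<|m|<N$. Together with $\lambda_0=0$, this gives
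\begin{equation}\label{eq:gram}
\langle h_j,h_l\rangle=\begin{cases}2\cos\eta,&j=l,\\-1,&|j-l|=1,\\0,&2\le|j-l|\le N-2.\end{cases}
\end{equation}
Equation~\eqref{eq:h} also gives the linear relation
\begin{equation}\label{eq:rel}
\sum_{m=-1}^{N-2}e^{-\ii m\eta}h_{j+m}=0.
\end{equation}
Write $s_m=\sin m\eta$, $B_{jl}=\langle h_j,Hh_l\rangle$ and $R_{jl}=\operatorname{Re}B_{jl}=R_{lj}$. We will use $s_{m+1}+s_{m-1}=2s_m\cos\eta$, $s_1\ge1/N$ and $s_2\ge2/N$.

\paragraph{Real parts.}
For integers $a\le b$ with $\ell=b-a+1\le d$, put
\[
u_{a,b}=\sum_{j=a}^bs_{j-a+1}h_j.
\]
By \eqref{eq:gram}, this vector is orthogonal to $h_a,\dots,h_{b-1}$, and $\langle h_b,u_{a,b}\rangle=s_{\ell+1}$. Hence $\|u_{a,b}\|^2=s_\ell s_{\ell+1}>0$. It follows that any $d$ consecutive $h_j$ form a basis, and that $P_{[a,b]}-P_{[a,b-1]}$ projects onto $u_{a,b}$, where $P_{[a,a-1]}=0$. For $\ell=d$ we have $\tr HP_{[a,b]}=\tr H=0$. So in all cases
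\[
|\langle u_{a,b},Hu_{a,b}\rangle|\le2\delta s_\ell s_{\ell+1}.
\]
With $u_{a,a-1}=0$, define
\[
T(a,b)=\frac{\langle u_{a,b},Hu_{a,b}\rangle-\langle u_{a,b-1},Hu_{a,b-1}\rangle}{s_\ell}
=s_\ell R_{bb}+2\sum_{j=a}^{b-1}s_{j-a+1}R_{jb},
\]
and put $T(b+1,b)=0$. Then $|T(a,b)|\le4\delta$. The recurrence for $s_m$ yields
\begin{equation}\label{eq:invert}
s_1R_{bb}=T(b,b),\qquad 2s_1R_{ab}=T(a,b)-2\cos\eta\,T(a+1,b)+T(a+2,b)\quad(a<b).
\end{equation}
Consequently $|R_{jl}|\le\varepsilon:=8N\delta$ whenever $|j-l|\le N-2$.

\paragraph{Imaginary parts.}
For $2\le m\le N-2$, we have $B_{j,j+m}=\ii B_{j,j+m-N}$, so $\operatorname{Im}B_{j,j+m}=R_{j,j+m-N}$. Hence $|B_{j,j+m}|\le2\varepsilon$. The same bound holds for $m=0$, where the entry is real.

Let $x_\pm=\operatorname{Im}B_{j,j\pm1}$. Applying $\langle h_j,H\,\cdot\,\rangle$ to \eqref{eq:rel} gives
\[
|e^{\ii\eta}x_-+e^{-\ii\eta}x_+|\le2(N-2)\varepsilon+2\varepsilon\le2N\varepsilon.
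\]
Multiply by $e^{\pm\ii\eta}$ and take imaginary parts. This gives $s_2|x_\mp|\le2N\varepsilon$, so $|x_\pm|\le N^2\varepsilon$.

\paragraph{The norm.}
Let $W$ be the $d\times N$ matrix with columns $h_0,\dots,h_{N-1}$. The modulus $|B_{jl}|$ is $N$-periodic in $l$. Thus every absolute row sum of the Hermitian matrix $W^*HW$ is at most $2N\varepsilon+2N^2\varepsilon\le3N^2\varepsilon$, and so is its norm. Moreover, $WW^*=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$, and $\lambda_t\ge8/N^2$ for $1\le t\le d$ by \eqref{eq:lambda}. Therefore
\[
\|H\|\le\frac{N^2}8\,\|W^*HW\|\le3N^5\delta.
\]
Taking $\delta=0$ shows that the $n$ projectors $P_J$ span the $n$-dimensional space $\mathcal V$. \qed

\subsection{Covering the arcs by short chains}\label{app:chains}

By \eqref{eq:chain}, Lemma~\ref{lem:basis} and Theorem~\ref{thm:structure}, the following lemma completes the proof of Theorem~\ref{thm:main}. It uses pairs of chain partitions that are orthogonal in the sense of \citet{sk}.

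\begin{lemma}\label{lem:chains}
For $2\le k\le d-1$, there are $\lceil2n/k\rceil$ chains, each with at most $k$ arcs, such that every arc lies in some chain and is the only common member of the chains containing it.
\end{lemma}

\begin{proof}
For $k=2$, take the $n$ chains with one arc each. For $k\ge3$, we construct chains such that every arc lies in exactly two of them and any two share at most one arc. Call the set of arcs with start $a$ \emph{row} $a$, and the set of arcs with end $b$ \emph{column} $b$.

\medskip\noindent\emph{Case $k=d-1$.} Take the $N$ rows and the $N$ columns.

\medskip\noindent\emph{Case $3\le k\le d-3$.} Order all arcs cyclically by listing row $a$ by increasing length, then row $a+1$, and so on. A \emph{row window} is a set of at most $k$ consecutive arcs in this order. It meets at most two rows. If it contains the arc of length $\ell$ in row $a$ and the arc of length $\ell'$ in row $a+1$, then $d-1-\ell+\ell'\le k-1$. Thus $\ell-\ell'\ge3$, and the first arc contains the second. So every row window is a chain. Define \emph{column windows} by reflection, with column $b$ followed by column $b-1$.

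A row window and a column window share at most one arc. Indeed, suppose that they share two, of lengths $\ell>\ell'$. The shorter starts $\alpha$ steps later and ends $\alpha'$ steps earlier, where $\alpha,\alpha'\in\{0,1\}$. Then $\ell-\ell'=\alpha+\alpha'\in\{1,2\}$. But either of $\alpha=1$ and $\alpha'=1$ requires $\ell-\ell'\ge3$.

Write $n=pk+s$ with $0\le s<k$. Cut each of the two cyclic orders into $p$ windows of size $k$ and, if $s>0$, one leftover window of size $s$. If $s=0$ or $s>k/2$, this gives $\lceil2n/k\rceil$ chains.

If $0<s\le k/2$, place the cuts so that the leftover row and column windows are
\[
C_1=\{[0,b]:0\le b<s\},\qquad C_2=\{[a,s]:-s<a\le0\}.
\]
They are disjoint, and their union is a chain of $2s\le k$ arcs. Replace them by this union. Any other row window misses $C_1$ and meets $C_2$ at most once, and symmetrically for column windows. We obtain $2p+1=\lceil2n/k\rceil$ chains with the required properties.

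\medskip\noindent\emph{Case $k=d-2\ge3$.} Now $N=k+3$, rows and columns have $k+1$ arcs, and
\[
\lceil2n/k\rceil=2N+2+\lceil6/k\rceil.
\]
We delete one arc from each row and one from each column, all $2N$ of them distinct. We group the deleted arcs into $2+\lceil6/k\rceil$ new chains of size at most $k$. Within each new chain, the arcs deleted from rows will have distinct ends, and those deleted from columns will have distinct starts. A new chain then meets each shortened row or column at most once, and every arc lies in exactly two chains, as required.

Put $c=\lfloor k/2\rfloor$ and $c'=\lceil k/2\rceil$. For $k\ge5$, use the three chains
\[
\begin{array}{c|l|l}
&\text{deleted from rows}&\text{deleted from columns}\\\hline
1&[-j,\,j],\quad0\le j<c'&[-j,\,j+1],\quad0\le j<c\\
2&[c-j,\,c+1+j],\quad0\le j<c&[c+1-j,\,c+1+j],\quad0\le j<c'\\
3&[c+3-j,\,k+j],\quad0\le j\le2&[c+3-j,\,k+1+j],\quad0\le j\le2.
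\end{array}
\]
The first two have arcs of lengths $1,\dots,k$. The third has arcs of lengths $c'-2,\dots,c'+3$, all between $1$ and $k+1$. The starts on the left run through $1-c',\dots,c+3$, and the ends on the right through $1,\dots,k+3$. So each row and each column is used once. The sums of the endpoints modulo $N$ are $0,\,2c+1,\,c$ on the left and $1,\,2c+2,\,c+1$ on the right. These six residues are distinct because $c\ge2$ and $2c+2<N$. Hence no arc is deleted twice. For $k=5$, split the third chain into two.

For $k=3$ and $k=4$, keep the first two chains and replace the third by two chains:
\[
\begin{array}{c|l|l}
&\text{deleted from rows}&\text{deleted from columns}\\\hline
k=3&[3,3],\ [2,4]&[3,4]\\
&[4,5]&[5,5],\ [4,6]\\\hline
k=4&[4,5],\ [3,6]&[5,5],\ [4,6]\\
&[5,6]&[5,7].
\end{array}
\]
These use the three remaining rows and the three remaining columns. By inspection, all deleted arcs are again distinct.
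\end{proof}

\section{Proofs of Theorems~\ref{thm:real} and~\ref{thm:pauli}}\label{app:restricted}

\begin{proof}[Proof of Theorem~\ref{thm:real}]
The count in Appendix~\ref{app:lower}, with $n=(d+2)(d-1)/2$ and $k=d-1$, gives $m\ge d+2$.

The vectors $h_1,\dots,h_d$ are independent and have the real Gram matrix \eqref{eq:gram}. Identify their real span with $\R^d$. For a real symmetric $H$, equation~\eqref{eq:invert} recovers all $\langle h_a,Hh_b\rangle$ from the numbers $\tr HP_{[a,b]}$ with $1\le a\le b\le d$. These $d(d+1)/2$ projectors are therefore a basis of the symmetric matrices. Removing $P_{[1,d]}=\Id$ leaves a basis of $\mathcal V$.

Label $P_{[a,b]}$ by the pair $\{a-1,b+1\}$. The labels are exactly the diagonals of the polygon with vertices $0,\dots,d+1$. The $d-1$ diagonals at a vertex $j$ correspond to intervals that end at $j-1$ or start at $j+1$. By \eqref{eq:gram}, their subspaces are pairwise nested or orthogonal, so the projectors commute. Let $A_j$ be their joint measurement. The space $V_{A_j}$ contains these $d-1$ independent projectors and has dimension at most $d-1$, so it is their span. Each diagonal is the only one shared by its two endpoints. Thus the basis is separating for $A_0,\dots,A_{d+1}$.
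\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pauli}]
The lower bound is Theorem~\ref{thm:main}. Label the Pauli operators by the symplectic space $\F_2^{2q}$. Stabilizer measurements correspond to totally isotropic subspaces, and $V_A$ is spanned by the Pauli operators of the nonzero vectors in the subspace. The Pauli basis is thus adapted. By Theorem~\ref{thm:structure}, it suffices to obtain each $\{0,v\}$, $v\ne0$, as an intersection of chosen subspaces.

Let $K=\F_{2^{q+1}}$, and equip $K^2$ with the symplectic form $\operatorname{Tr}_{K/\F_2}(xy'+x'y)$. Its $2^{q+1}+1$ one-dimensional $K$-subspaces are totally isotropic and partition the nonzero vectors. Fix one of them, $L_0$, and a nonzero $w\in L_0$. Identify $\F_2^{2q}$ with the symplectic quotient $w^\perp/\{0,w\}$, where $w^\perp$ is the symplectic complement. For each $K$-line $L$, let $\overline L$ be the image of $L\cap w^\perp$. It is totally isotropic, and $\dim\overline{L_0}=q$.

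First choose the $2^{q+1}$ subspaces $\overline L$ with $L\ne L_0$. A vector $v\notin\overline{L_0}$ has two lifts, $u$ and $u+w$, which lie on $K$-lines $L,L'\ne L_0$. These lines are different, since neither contains $w$. Any nonzero element of $\overline L\cap\overline{L'}$ has a lift in $L$ and a different lift in $L'$, and the two sum to $w$. As $K^2=L\oplus L'$, there is only one such decomposition of $w$. Hence $\overline L\cap\overline{L'}=\{0,v\}$.

For the vectors of $\overline{L_0}$ we use the usual random construction of intersecting codes \citep[see][]{cohen}. Choose $5q$ independent uniform linear functionals on $\overline{L_0}$. For distinct nonzero $v,v'$, a functional vanishes at $v$ but not at $v'$ with probability $1/4$. The probability that some ordered pair has no such functional is at most $4^q(3/4)^{5q}=(243/256)^q<1$. Fix a choice for which every pair has one, and add the kernels of these functionals to the family. Since $q\ge2$, every nonzero $v\in\overline{L_0}$ lies in some kernel, and the kernels containing it intersect in $\{0,v\}$.
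\end{proof}

\end{document}
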